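# Group Obfuscation and the √n Limit of Weight Homology Detection under Rotation-Invariant Training

Claude

*Autonomous unpublished manuscript*

## Abstract

MDIR (Zhang and Goldstein, 2025) detects weight homology from the trace of an $n\times n$ polar factor, maximized over channel permutations. We determine how small this trace can be, and how general the hidden transformation can be, when initialization and training respect rotations. MDIR needs a trace of about $\sqrt{2n\log n}$. We show that order $\sqrt n$ is necessary and sufficient against permutations. The same order suffices against **every** known closed subgroup of $\mathrm O(n)$ that does not contain $\mathrm{SO}(n)$, with constants independent of the group and no model for the training noise. For trace $\mu\sqrt n$ with $\mu$ large and fixed, we find the exact limiting minimax error against the best such group. It is attained by rotating all channels but one.

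## 1 Introduction

**Table 1.** Trace needed for a small fixed error under the hypotheses of Section 1.1, as $n\to\infty$.

| Hidden transformation | Test | Trace | Theorem |
|---|---|---|---|
| Permutation | MDIR | $(1+o(1))\sqrt{2n\log n}$ | 3 |
| Permutation or signed permutation | Best possible | $\Theta(\sqrt n)$ | 3 |
| **Any known closed group not containing $\mathrm{SO}(n)$** | **Polynomial of degree $\le 8$** | $O(\sqrt n)$ | 1 |
| Worst set of $n!$ orthogonal matrices | Best possible | $\Theta(\sqrt{n\log n})$ | 4 |
| All of $\mathrm O(n)$ | Best possible | No trace suffices | 4 |

An adversary who copies a language model can train it further and then change its channel basis. MDIR handles one family of basis changes, the permutations, by searching over them and multiplying the $p$-value by $n!$. We ask whether this correction is necessary, and which other families can be handled.

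### 1.1 Problem Statement

Let $E,E'\in\mathbb R^{v\times n}$, with $v\ge n$, be the embeddings of two models. We assume that $E^TE'$ is invertible. The *relation matrix* is
$$U=\mathrm{Ortho}(E^TE'),\qquad \mathrm{Ortho}(A)=A(A^TA)^{-1/2}.$$
Fix a set $H\subseteq \mathrm O(n)$, known to the detector, and a signal level $0<\mu\le\sqrt n$.

- **Unrelated models.** $E$ and $E'$ are independent, and the law of each is invariant under right multiplication by $\mathrm O(n)$. Then $U$ is Haar distributed, which is the null hypothesis of MDIR.
- **Homologous models.** $E'=Fh$, where $F$ is the embedding after further training and $h\in H$ may depend on $(E,F)$. For every $g\in \mathrm O(n)$, the pair $(Eg,Fg)$ has the law of $(E,F)$. The matrix $W=\mathrm{Ortho}(E^TF)$ satisfies $\operatorname{Tr}W\ge\mu\sqrt n$.

The *risk* of a test $\Psi(E,E')$ is its worst false positive probability plus its worst false negative probability. Let $R_n(H,\mu)$ be the infimum of the risk over all tests, with no limit on computation.

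### 1.2 Taxonomy

**Methods for language models.** Zhu et al. (2025) obtain exact $p$-values from the permutation equivariance of training. Their exact tests can be evaded by permuting the weights, and their robust test is validated empirically. MDIR tolerates permutations under the Haar null. Sweeney (2026) shows that signed permutations are the native channel symmetries of RMSNorm models, and recovers them by linear assignment.

**Methods for Gaussian models.** The closest statistical result is due to Addario-Berry et al. (2010, Section 4.3). A perfect matching planted in an i.i.d. Gaussian matrix becomes detectable at a constant mean shift. Our lower bound for permutations transfers theirs to the polar factor. Work on correlated databases (Elimelech and Huleihel, 2023) and Procrustes matching (Niu et al., 2026) also assumes Gaussian data and particular groups. Our upper bounds assume only rotation invariance.

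**Results for all groups.** Guralnick and Tiep (2005) proved Larsen's conjecture, which says that eighth moments distinguish a classical group from its smaller subgroups. Bannai et al. (2020) applied their work to unitary designs. These results are algebraic and involve no noise. We show that the resulting invariants remain visible when the normalized trace $\operatorname{Tr}W/n$ is only of order $n^{-1/2}$.

### 1.3 Our Method

We replace the search for $h$ with a polynomial that $h$ cannot change:

1. Choose a traceless unit tensor $T$ of order $1\le k\le8$ that is fixed by $H$.
2. Compute $U=\mathrm{Ortho}(E^TE')$.
3. Evaluate $f(U)=\langle T,U^{\otimes k}T\rangle$.
4. Report $p=\mathbb P_G[f(G)\ge f(U)]$, where $G$ is Haar distributed on $\mathrm O(n)$.

A tensor is *traceless* if contracting any two of its indices gives zero. The null distribution in step 4 depends only on $T$, so it can be simulated in advance.

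Throughout, $G$ is Haar on $\mathrm O(n)$, $V$ is Haar on $\mathrm{SO}(n)$, and $N$ is standard normal. The positive constants $c,C,n_0,\mu_0$ are absolute and may change between statements.

## 2 Motivation

### 2.1 Symmetry Also Constrains Homologous Models

Suppose the initialization is rotation invariant and every training stage commutes with rotations. This is the idealization behind the Haar null. Rotating the initialization by $g$ then replaces $(E,F)$ with $(Eg,Fg)$. So the invariance we require of homologous models follows from the same idealization, whatever the data and the length of training.

**Key Insight: The Noise Has a Uniformly Random Orientation.** The replacement above sends $W$ to $g^TWg$, so the law of $W$ is conjugation invariant. Also, $U=Wh$. For a statistic invariant under right multiplication by $H$, it therefore suffices to study two kinds of *basic laws*:

- **(N)** $W$ is uniform on one of the two components of $\mathrm O(n)$.
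- **(A)** $W=VDV^T$, for a fixed $D\in\mathrm O(n)$ with $\mu':=\operatorname{Tr}D/\sqrt n\ge\mu$.

Under the null, $U$ is a mixture of laws (N). For homologous models, $W$ is a mixture of laws (A).

**Implication for Lower Bounds.** Let $W$ be any conjugation-invariant random orthogonal matrix, and let $h\in H$ be random and independent of it. Then
$$R_n(H,\mu)\ \ge\ 1-\mathrm{TV}(Wh,G)-\mathbb P[\operatorname{Tr}W<\mu\sqrt n].\tag{1}$$
To see this, fix a full-rank $E_0$ and put $E=E_0G_1$, with $G_1$ an independent Haar matrix. The pair $(E,EG)$ is unrelated, because $G_1$ and $G_1G$ are independent. The pair $(E,EWh)$ is homologous after conditioning on $\operatorname{Tr}W\ge\mu\sqrt n$. This conditioning changes its law by at most the last term of (1).

## 3 Methodologies

### 3.1 An Invariant Tensor for Every Group

**Definition 1.** A subgroup $H\le\mathrm O(n)$ is *proper* if it is closed and does not contain $\mathrm{SO}(n)$. We write $d(H)$ for the least dimension of a nonzero $H$-invariant subspace of $\mathbb R^n$.

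Let $H$ be proper and $n\ge5$. By the Guralnick–Tiep theorem (Appendix A), some tensor of order 8 is fixed by $H$ but not by $\mathrm O(n)$. Take a tensor with this property of least order $k$. Subtract its $\mathrm O(n)$-average and normalize the result to obtain $T$.

Every contraction of $T$ is fixed by $H$, and hence by $\mathrm O(n)$, since $k$ is minimal. It also has $\mathrm O(n)$-average zero, so it vanishes. Thus $T$ is traceless. Since $h^{\otimes k}T=T$, we have $f(Wh)=f(W)$ for all $h\in H$.

**Examples.** For signed permutations, centering $\sum_i e_i^{\otimes4}$ gives
$$f(U)=\frac{\sum_{i,j}U_{ij}^4-3n/(n+2)}{n-3n/(n+2)}.$$
Up to normalization, this is the $\ell^4$ objective used in dictionary learning (Zhai et al., 2020). If the adversary rotates inside two or more equal blocks of channels and permutes the blocks, we can take $f$ affine in $\sum_{a,b}\|U_{ab}\|_F^4$, where $U_{ab}$ are the blocks of $U$. Both statistics cost $O(n^2)$ once $U$ is known.

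### 3.2 Estimating the Errors

**Theorem 1.** *Let $n\ge n_0$, let $H$ be proper, and let $T$ be as in Section 1.3. The test that declares homology when $f(U)\ge\frac12(\mu/\sqrt n)^k$ has risk at most*
$$C\exp\!\big(-c\min\{\mu^4,\ \mu^2d(H)^{1/8}\}\big).$$

In particular, a trace of $C\sqrt{n\log(2/\alpha)}$ gives risk at most $\alpha\in(0,1)$ against every proper group.

The idea is to write $\sqrt nW=\mu'I+X$. The identity contributes $\mu'^k$ to $n^{k/2}f(W)$. Because $T$ is traceless, the terms involving $X$ have no factors that grow with $n$. Appendix B gives the proof.

## 4 Lower Bounds and Comparisons

### 4.1 The Best Group for the Adversary

Define
$$r(\mu)=\min_{t\ge0}\Big\{\mathbb P[|N|>t]+\mathbb P[|\mu+\sqrt2N|\le t]\Big\}.$$

**Theorem 2.** *For every fixed $\mu\ge\mu_0$,*
$$\lim_{n\to\infty}\ \sup_{H\text{ proper}}R_n(H,\mu)=\lim_{n\to\infty}R_n\big(\mathrm O(1)\times\mathrm O(n-1),\mu\big)=r(\mu).$$
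*If the supremum is restricted to groups with no invariant line, its limit superior is at most $r(\mu)^{3/2}$. As $\mu\to\infty$,*
$$r(\mu)=\exp\!\big(-(\tfrac32-\sqrt2+o(1))\mu^2\big).$$

In this regime, every proper group reveals at least as much as a single channel left unrotated up to sign. The proof is in Appendix C.

Theorem 2 shows that the order $\mu^2$ in the exponent of Theorem 1 is optimal when $d(H)=1$. Appendix E shows that the order $\mu^4$ is optimal for the class of groups with $d(H)=n$.

### 4.2 Comparison with MDIR

**Theorem 3.** *Let $H$ be the group of permutations or the group of signed permutations.*

*(a) For $n\ge n_0$, thresholding $\sum_{i,j}(\sqrt n|U_{ij}|-\mu/2)_+^2$ gives risk at most*
$$C\exp\!\big(-c\min\{e^{\mu^2/8},\ \mu^2n\}\big).$$

*(b) For fixed $\mu$, with $M=\exp(e^{25\mu^2}-1)$,*
$$\liminf_{n\to\infty}R_n(H,\mu)\ge\max\Big\{\frac1{2M},\ 1-\frac12\sqrt{M-1}\Big\}.$$

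*(c) Fix $\varepsilon\in(0,1)$. For homologous models with $\operatorname{Tr}W\le(1-\varepsilon)\sqrt{2n\log n}$, the value reported by MDIR,*
$$n!\,\exp\!\Big(-\tfrac12\big(\max_{P\in\mathrm{Perm}(n)}\operatorname{Tr}(PU^T)\big)^2\Big),$$
*exceeds 1 with probability tending to 1.*

Conversely, if $h$ is a permutation, the maximum is at least $\operatorname{Tr}W$. The reported value then tends to zero once $\operatorname{Tr}W\ge(1+\varepsilon)\sqrt{2n\log n}$.

The trace needed by MDIR can thus be lowered by a factor of order $\sqrt{\log n}$, and by no more. For large fixed $\mu$ and $n\to\infty$, the optimal error is doubly exponentially small in $\mu^2$. Appendices D and E contain the proofs.

### 4.3 Removing the Assumptions on $H$

**Theorem 4.** *(a) If $H\supseteq\mathrm{SO}(n)$, then $R_n(H,\mu)\ge1/2$ for every $\mu\le\sqrt n$. If $H=\mathrm O(n)$, then $R_n(H,\mu)=1$.*

*(b) There are sets $K_n$ of $n!$ orthogonal matrices with $R_n(K_n,\frac14\sqrt{\log n})\to1$. For all sets of this size, $R_n(K_n,C\sqrt{\log n})\to0$.*

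Hence no argument that uses only the number of permutations can improve the order of MDIR's threshold. See Appendix E for the proof.

## 5 Conclusion

Under rotation-invariant training, a known closed group of orthogonal obfuscations either contains all rotations or can be defeated at trace $O(\sqrt n)$. Permutations already force this order.

**Limitation and Future Work.** We report no experiments and have not computed the absolute constants. The tests detect homology without reconstructing $h$. Adam does not commute with rotations, so our assumptions, like the Haar null, are not guaranteed for it. The lower bounds are worst case, since they allow independent runs to reach the same solution up to rotation. Theorem 3(c) concerns the value MDIR reports and does not cover a recalibration of its statistic. The best group for small $\mu$ remains undetermined.

## Impact Statement

More sensitive tests can help establish model provenance. The null hypothesis should be checked on independently trained models before any such $p$-value is treated as evidence of copying.

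## Appendix A. Mathematical Background

**Eighth Moments.** Let $n\ge5$, and let $\Gamma\le\mathrm O_n(\mathbb C)$ be Zariski closed with reductive identity component. Then either $\Gamma\supseteq\mathrm{SO}_n(\mathbb C)$, or $\Gamma$ fixes a strictly larger subspace of $(\mathbb C^n)^{\otimes8}$ than $\mathrm O_n(\mathbb C)$ does (Guralnick and Tiep, 2005, Theorem 1.4). Their proof uses the classification of finite simple groups.

The Zariski closure of a compact group $H$ is reductive. It has the same fixed tensors as $H$, and its complex dimension is $\dim H$. For proper $H$, the second case therefore holds. Taking real and imaginary parts gives the real tensor used in Section 3.1.

**Pairings.** For a pairing $\pi$ of $m$ indices, let $\delta_\pi$ be the corresponding product of Kronecker deltas. By the first fundamental theorem of invariant theory, for $m<n$ these tensors span the $\mathrm{SO}(n)$-fixed tensors of order $m$.

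**Concentration.** Haar measure on $\mathrm{SO}(n)$ satisfies a log-Sobolev inequality with constant $C/n$ in the Frobenius metric (Meckes, 2019, Chapter 5). The map $V\mapsto VDV^T$ is 2-Lipschitz. So under every basic law, $\sqrt nW$ satisfies a log-Sobolev inequality with an absolute constant. In particular, every 1-Lipschitz function $\phi$ of $\sqrt nW$ satisfies
$$\mathbb P[|\phi-\mathbb E\phi|\ge u]\le2e^{-cu^2}.\tag{2}$$

Let $K$ be a tensor of order $j$ and $\mathcal J$ a partition of its indices. Write $\|K\|_{\mathcal J}$ for the supremum of $\langle K,\bigotimes_{J\in\mathcal J}A_J\rangle$ over unit tensors $A_J$ indexed by the blocks. Suppose $X$ satisfies a log-Sobolev inequality with an absolute constant, and $\phi$ is a polynomial of degree $m\le8$. Theorem 1.2 of Adamczak and Wolff (2015) gives
$$\mathbb P[|\phi(X)-\mathbb E\phi(X)|\ge u]\le2\exp\Big(-c\min_{1\le j\le m}\ \min_{\mathcal J}\Big(\frac{u}{\|\mathbb E\nabla^j\phi(X)\|_{\mathcal J}}\Big)^{2/|\mathcal J|}\Big).\tag{3}$$

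**Second Moments.** If $\mathbb E_Q(dP/dQ)^2\le M$, the Bretagnolle–Huber and Cauchy–Schwarz inequalities give
$$1-\mathrm{TV}(P,Q)\ge\max\Big\{\frac1{2M},\ 1-\frac12\sqrt{M-1}\Big\}.\tag{4}$$

## Appendix B. Proof of Theorem 1

Under (N), put $X=\sqrt nW$. Under (A), put
$$X=\sqrt nW-\mu'I=\sqrt n\,VD_0V^T,\qquad D_0=D-(\operatorname{Tr}D/n)I.$$
Then $\operatorname{Tr}D_0=0$, $\|D_0\|_{\rm op}\le2$, and $\|D_0\|_F^2\le n$.

**Lemma 1.** *For $n\ge n_0$ and traceless tensors $x,y$ of order $1\le m\le8$,*
$$|\langle x,\mathbb E[X^{\otimes m}]y\rangle|\le C\|x\|\|y\|.$$

**Proof.** Under (N), $W=gV$ for a fixed $g$. The tensor $\mathbb E[V^{\otimes m}]y$ is the projection of $y$ onto the span of the pairings. This projection is zero because $y$ is traceless.

Under (A), we use the projection argument of the Weingarten calculus (Collins and Śniady, 2006). As a tensor of order $2m$, the mean of $(VD_0V^T)^{\otimes m}$ is the projection $\sum_\pi c_\pi\delta_\pi$ of $D_0^{\otimes m}$ onto the span of the pairings. The Gram matrix of the pairings has bounded size, diagonal entries $n^m$, and other entries at most $n^{m-1}$. Its inverse therefore has norm at most $Cn^{-m}$.

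Each $\langle\delta_\pi,D_0^{\otimes m}\rangle$ is a product of traces of words in $D_0$ and $D_0^T$, of total length $m$. It vanishes if some word has length one. Otherwise there are at most $m/2$ words, and its absolute value is at most $2^mn^{m/2}$. Hence $|c_\pi|\le Cn^{-m/2}$.

Finally, $\langle\delta_\pi,x\otimes y\rangle=0$ if $\pi$ joins two indices of $x$ or two indices of $y$. In all other cases it is the inner product of $x$ with a reindexing of $y$, and so is bounded by $\|x\|\|y\|$. Summing over $\pi$ and multiplying by $n^{m/2}$ proves the claim. ∎

For nonempty $S\subseteq[k]$, let $f_S(X)=\langle T,X_ST\rangle$. Here $X_S$ applies $X$ at the indices in $S$ and the identity elsewhere. Write $d=d(H)$.

**Lemma 2.** *For every $\lambda\ge\mu_0$,*
$$\mathbb P\big[|f_S(X)|\ge2^{-10}\lambda^{|S|}\big]\le2\exp\big(-c\min\{\lambda^4,\lambda^2d^{1/8}\}\big).$$

**Proof.** Put $m=|S|$ and let $0\le j\le m$. The form $\mathbb E\nabla^jf_S(X)$, evaluated at matrices $A_1,\dots,A_j$, is a sum of at most $8!$ terms. Each term places the $A_i$ at distinct indices of $S$, and places $B=\mathbb E X^{\otimes(m-j)}$ at the remaining indices of $S$.

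Let $\Pi$ project onto the tensors that are traceless in those remaining indices. It fixes $T$ and commutes with the $A_i$. So the term equals
$$\langle T,(A_1\otimes\dots\otimes A_j)T'\rangle,\qquad T'=\Pi B\Pi T,$$
and Lemma 1 gives $\|T'\|\le C$. The case $j=0$ shows that $|\mathbb Ef_S(X)|\le C$.

In the norm $\|\cdot\|_{\mathcal J}$, each unit tensor $A_J$ acts as an operator on the indices of its block. It has Frobenius norm 1, so its operator norm is at most 1. Hence $\|\mathbb E\nabla^jf_S\|_{\mathcal J}\le C$ for every $\mathcal J$.

We can do better when $\mathcal J$ has a singleton block. Suppose its matrix $A$ acts at index $\ell$, and flatten $T$ along that index into an $n\times n^{k-1}$ matrix $T_\ell$. The matrix $T_\ell T_\ell^T$ is positive semidefinite, has trace 1, and commutes with $H$. Its top eigenspace has dimension at least $d$, so $\|T_\ell\|_{\rm op}\le d^{-1/2}$. Moving $A$ to the left side of the inner product, and using $\|A^TT_\ell\|_F\le d^{-1/2}$, gives
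$$\|\mathbb E\nabla^jf_S\|_{\mathcal J}\le Cd^{-1/2}.$$

Apply (3) with $u=2^{-11}\lambda^m$, which exceeds $|\mathbb Ef_S|$ when $\mu_0$ is large. A partition without singletons has at most $m/2$ blocks, so it contributes at least $c\lambda^4$. Every other partition has at most $m$ blocks, so it contributes at least $c(\lambda^m\sqrt d)^{2/m}\ge c\lambda^2d^{1/8}$. ∎

We now prove the theorem. By enlarging $C$, we may assume $\mu\ge\mu_0$. Under (N), $n^{k/2}f(W)=f_{[k]}(X)$, and Lemma 2 with $\lambda=\mu$ bounds the false positive probability. Under (A),
$$n^{k/2}f(W)=\mu'^k+\sum_{S\ne\emptyset}\mu'^{\,k-|S|}f_S(X).$$
Apply Lemma 2 with $\lambda=\mu'$ to the at most 255 terms. Outside the exceptional events, the right side is at least $(1-255/1024)\mu'^k>\mu^k/2$. ∎

## Appendix C. Proof of Theorem 2

Put $\kappa=\frac32-\sqrt2$. The two Gaussian tail exponents in $r(\mu)$ are $t^2/2$ and $(\mu-t)_+^2/4$. They are equal at $t=(\sqrt2-1)\mu$. Hence $r(\mu)=e^{-(\kappa+o(1))\mu^2}$, and the minimizer satisfies $t_*/\mu\to\sqrt2-1$. We take $\mu_0$ large enough that $t_*\le\mu-\sqrt2$.

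The likelihood ratio of $|\mu+\sqrt2N|$ to $|N|$ is proportional to $e^{x^2/4}\cosh(\mu x/2)$, which increases on $x\ge0$. Therefore
$$r(\mu)=1-\mathrm{TV}(|N|,|\mu+\sqrt2N|).$$

**Lower Bound.** Let $H_1=\mathrm O(1)\times\mathrm O(n-1)$, and let $h$ be Haar on $H_1$. Let $D$ be diagonal with $n_+$ entries $1$ and $n_-$ entries $-1$, where $\mu\sqrt n\le n_+-n_-\le\mu\sqrt n+2$. Put $W=GDG^T$.

Both Haar measure and the law of $Wh$ are invariant under left and right multiplication by $H_1$. The double cosets of $H_1$ are the level sets of $|U_{11}|$. So
$$\mathrm{TV}(Wh,G)=\mathrm{TV}(|W_{11}|,|G_{11}|).$$

The variable $(1+W_{11})/2$ has the $\mathrm{Beta}(n_+/2,n_-/2)$ law. Thus $\sqrt nW_{11}$ has density proportional to
$$(1+x/\sqrt n)^{n_+/2-1}(1-x/\sqrt n)^{n_-/2-1}\ \longrightarrow\ e^{\mu x/2-x^2/4}.$$
By Stirling's formula and Scheffé's lemma, it converges in total variation to $\mu+\sqrt2N$. Likewise, $\sqrt nG_{11}$ converges in total variation to $N$. Now (1) gives $\liminf R_n(H_1,\mu)\ge r(\mu)$.

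**Upper Bound for Large $d(H)$.** By Theorem 1, there is an absolute $d_0$ such that $R_n(H,\mu)\le Ce^{-\mu^2}\le r(\mu)^{3/2}$ whenever $d(H)\ge d_0$ and $\mu\ge\mu_0$.

**Upper Bound for Small $d(H)$.** Fix $d=d(H)<d_0$, and let $\Pi$ project onto an invariant subspace of dimension $d$. Since $\Pi$ commutes with $H$, the statistic $L=\sqrt n\|\Pi U\Pi\|_F$ does not depend on $h$. By conjugation invariance, we may take the subspace to be spanned by the first $d$ coordinates.

A uniform orthonormal $d$-frame has the law of $Z(Z^TZ)^{-1/2}$, where $Z$ is an $n\times d$ standard Gaussian matrix. Since $Z^TZ/n\to I_d$, under (N) the statistic $L$ converges to the norm of a standard Gaussian vector in $\mathbb R^{d^2}$. Under (A), the top $d\times d$ block of $X$ has the law of
$$(Z^TZ/n)^{-1/2}\,\frac{Z^TD_0Z}{\sqrt n}\,(Z^TZ/n)^{-1/2}=\frac{Z^TD_0Z}{\sqrt n}+o_{\mathbb P}(1).$$
Here we used that the entries of the middle factor have bounded second moments.

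The diagonal entries of that factor are independent copies of $n^{-1/2}\sum_i\lambda_i(z_i^2-1)$, where the $z_i$ are independent standard normals and the $\lambda_i$ are the eigenvalues of $(D_0+D_0^T)/2$. We have $|\lambda_i|\le2$ and $\sum_i\lambda_i^2\le n$. By Lindeberg's theorem, every sequence of matrices $D$ has a subsequence along which these entries converge to $\sigma N$, for some $0\le\sigma\le\sqrt2$. We may also assume $\mu'\to\mu''\in[\mu,\infty]$. It suffices to bound the errors along such subsequences.

If $d=1$, declare homology when $L>t_*$. The limiting errors are $\mathbb P[|N|>t_*]$ and $\mathbb P[|\mu''+\sigma N|\le t_*]$. The second is zero if $\sigma=0$ or $\mu''=\infty$. Otherwise, since $\mu-t_*\ge\sqrt2$, the density of $\mu''+\sigma N$ on $[-t_*,t_*]$ decreases in $\mu''$ and increases in $\sigma\le\sqrt2$. The limiting risk is therefore at most $r(\mu)$.

If $2\le d<d_0$, use the threshold $t=(\sqrt2-1)\mu\sqrt d$. For large $\mu$, Gaussian concentration bounds the limiting false positive probability by $e^{-(t-d)^2/2}$. Under (A),
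$$L\ge\sqrt{n/d}\,\operatorname{Tr}(\Pi W)\ge\mu\sqrt d+\operatorname{Tr}(\Pi X)/\sqrt d,$$
and the last term converges to $\sigma N$. So the limiting false negative probability is at most $e^{-(\mu\sqrt d-t)^2/4}$.

Both bounds are $e^{-(\kappa d+o(1))\mu^2}$ as $\mu\to\infty$. There are finitely many such $d$, all at least 2. For $\mu_0$ large, the limiting risk is at most $r(\mu)^{3/2}$ for each of them. ∎

## Appendix D. Proof of Theorem 3(a) and (c)

Every basic law is invariant under conjugation by $\mathrm{SO}(n)$. Thus the law of $x=\sqrt nW_{ii}$ does not depend on $i$. Given $x$, the rest of row $i$ is uniform on a sphere. For $j\ne i$,
$$\sqrt nW_{ij}\overset{d}{=}\sqrt{1-x^2/n}\;\xi,\tag{5}$$
where $\xi$ is independent of $x$ and has density proportional to $(1-y^2/n)^{(n-4)/2}$ on $|y|\le\sqrt n$. This density is at most $Ce^{-y^2/2}$.

Under (N), $\mathbb Ex=0$ and $\mathbb Ex^2=1$. Under (A), $\mathbb Ex=\mu'$, and (2) gives $\mathbb Ex^2\le\mu'^2+C$.

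**Part (a).** Thresholded sums of squares are a standard tool for sparse signals (Fan, 1996). We may assume $\mu\ge\mu_0$. Put
$$\psi(y)=(|y|-\mu/2)_+^2,\qquad \Delta(W)^2=\sum_{i,j}\psi(\sqrt nW_{ij}).$$
Signed permutations leave $\Delta$ unchanged. Also, $\Delta$ is the distance from $\sqrt nW$ to the cube $[-\mu/2,\mu/2]^{n\times n}$, so (2) applies to it. In particular, $|\mathbb E\Delta-(\mathbb E\Delta^2)^{1/2}|\le C$.

Let
$$\delta=\mathbb E[\xi^2\mathbf 1_{|\xi|>\mu/2}]\le C\mu e^{-\mu^2/8},\qquad B=n(n-1)\mathbb E\psi(\xi)\le n^2\delta.$$
On $[0,1]$, the derivative of $u\mapsto\psi(\sqrt u\,\xi)$ lies between $0$ and $\xi^2\mathbf 1_{|\xi|>\mu/2}$. So (5) gives
$$B+n\,\mathbb E\psi(x)-n\delta\,\mathbb Ex^2\ \le\ \mathbb E\Delta^2\ \le\ B+n\,\mathbb E\psi(x).$$
Under (N), this yields $\mathbb E\Delta^2\le B+n$. Under (A), Jensen's inequality gives $\mathbb E\psi(x)\ge\mu'^2/4$. For $\mu_0$ large, it follows that $\mathbb E\Delta^2\ge B+n+n\mu^2/8$.

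Place the threshold for $\Delta$ halfway between the square roots of these two bounds. The squared distance between those square roots is at least
$$\frac{c\,n^2\mu^4}{n^2\delta+n\mu^2}\ \ge\ c\min\{e^{\mu^2/8},\ n\mu^2\}.$$
Inequality (2) now bounds both errors. ∎

**Part (c).** Put $b=\sqrt{2\log n-4}$. For every permutation matrix $P$,
$$\frac{|\operatorname{Tr}(PU^T)|}{\sqrt n}\le\frac1{\sqrt n}\sum_i\max_j|W_{ij}|\le b+\frac1n\sum_{i,j}(\sqrt n|W_{ij}|-b)_+.$$
Use (5) off the diagonal and (2) on it. The last term then has mean at most
$$Cn\,e^{-b^2/2}/b^2+Cn^{-c\varepsilon^2}=O_\varepsilon(1/\log n).$$
Since $\log n!\ge n\log n-n$, we have $\sqrt{2\log(n!)/n}-b\ge(2\log n)^{-1/2}$. By Markov's inequality, $\max_P|\operatorname{Tr}(PU^T)|<\sqrt{2\log n!}$ with probability tending to 1. The same argument applies under (N), so MDIR's false positive probability also tends to zero. ∎

## Appendix E. Proof of Theorems 3(b) and 4

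Let $Z$ be an $n\times n$ standard Gaussian matrix. In its polar decomposition $Z=\Sigma G$, the factors are independent and $G$ is Haar. We have $\mathbb E\Sigma=\gamma_n\sqrt nI$, and the quarter-circle law gives $\gamma_n\to\gamma=8/(3\pi)$. Note that $0.72<\gamma^2<1$.

Since $\mathbb E[Z\mid G]=\gamma_n\sqrt nG$, Jensen's inequality shows that for large $n$, every fixed $A$, and $u\ge0$,
$$\mathbb Ee^{\langle A,G\rangle}\le e^{\|A\|_F^2/(1.4n)},\qquad \mathbb P[\langle A,G\rangle\ge u]\le e^{-0.35nu^2/\|A\|_F^2}.\tag{6}$$

**Lemma 3.** *Suppose $s\sqrt n\to\infty$ and $s=o(\sqrt n)$. Then $\operatorname{Tr}\mathrm{Ortho}(sI+Z)\ge s\sqrt n/5$ with probability tending to 1. Moreover, for large $n$,*
$$\mathbb P[\operatorname{Tr}G\ge s\sqrt n/5]\ge\tfrac12e^{-0.55s^2n}.$$

**Proof.** Let $P$ and $Q$ be the laws of $Y=sI+Z$ and $Y=Z$ respectively. Write $Y=\Sigma W$ in polar form, and put $A=\Sigma-\gamma\sqrt nI$. Consider the event
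$$\mathcal E=\big\{\|A\|_F^2\le0.3n^2,\ \ |\operatorname{Tr}Y-sn|\le0.05sn\big\}.$$
Adding $sI$ moves each singular value by at most $s$. So $\|A\|_F^2/n^2\to1-\gamma^2<0.28$ in $P$-probability. Also, $\operatorname{Tr}Y$ has mean $sn$ and variance $n$ under $P$. Hence $P(\mathcal E)\to1$. On $\mathcal E$,
$$dP/dQ=e^{s\operatorname{Tr}Y-s^2n/2}\le e^{0.55s^2n}.$$

Conditioning on $\Sigma$ and applying (6) gives
$$Q\big(\mathcal E,\ \langle A,W\rangle\ge0.75sn\big)\le e^{-0.65s^2n}.$$
The same event therefore has $P$-probability at most $e^{-0.1s^2n}$. On the rest of $\mathcal E$,
$$\gamma\sqrt n\operatorname{Tr}W=\operatorname{Tr}Y-\langle A,W\rangle\ge0.2sn.$$
This proves the first claim. The second follows by applying the bound on $dP/dQ$ to this part of $\mathcal E$. ∎

**Proof of Theorem 3(b).** Take $s=5\mu$ and $W=\mathrm{Ortho}(sI+Z)$, which is conjugation invariant. Let $h$ be Haar on a closed subgroup of $H$. Then $Wh$ has the law of $\mathrm{Ortho}(sh+Z)$, so
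$$\mathrm{TV}(Wh,G)\le\mathrm{TV}(sh+Z,Z).$$
As in Arias-Castro et al. (2008), the likelihood ratio of this Gaussian mixture has second moment
$$\mathbb Ee^{s^2\langle h,h'\rangle}=\mathbb Ee^{s^2\operatorname{Tr}h},$$
where $h'$ is an independent copy of $h$. For a uniform permutation, this equals $\sum_{j=0}^n(e^{s^2}-1)^j/j!\le M$. Combining (1), (4), and Lemma 3 proves the claim. ∎

**Optimality of $\mu^4$ in Theorem 1.** For even $n$, let $H_2$ be generated by $\mathrm O(n/2)\times\mathrm O(n/2)$ and the swap of the two blocks. Then $d(H_2)=n$. Elements that swap the blocks have trace zero, so (6) gives $\mathbb Ee^{s^2\operatorname{Tr}h}\le e^{2s^4}$. For fixed $\mu$, the preceding argument yields
$$\liminf_{n\to\infty,\ n\text{ even}} R_n(H_2,\mu)\ge\tfrac12e^{-1250\mu^4}.$$

**Proof of Theorem 4.** For (a), apply (1) with $W=I$ and with $h$ Haar on $\mathrm{SO}(n)$ or on $\mathrm O(n)$.

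For (b), we use a random covering argument in the style of Wyner (1975). Put $\tau=\frac14\sqrt{n\log n}$ and $q=\mathbb P[\operatorname{Tr}G\ge\tau]$. Lemma 3 gives $q\ge\frac12e^{-0.86\,n\log n}$, so $n!\,q\to\infty$.

Let $W$ be Haar conditioned on $\operatorname{Tr}W\ge\tau$. Draw $n!$ independent Haar matrices $h_i$, and let $h$ be uniform among them. Given the $h_i$, the density of $Wh$ with respect to Haar measure is
$$\frac1{n!\,q}\sum_i\mathbf 1\big[\operatorname{Tr}(Uh_i^T)\ge\tau\big].$$
For each $U$, this has mean 1 and variance at most $1/(n!\,q)$ over the draw of the $h_i$. Some realization $K_n=\{h_i\}$ therefore has $\mathrm{TV}(Wh,G)\le\frac12(n!\,q)^{-1/2}$. Inequality (1) gives the first claim.

For the second claim, declare homology when $\max_{h\in K_n}\operatorname{Tr}(Uh^T)\ge\mu\sqrt n$. This test has no false negatives. By (6), its false positive probability is at most $n!\,e^{-0.35\mu^2n}$, which tends to zero for $\mu=2\sqrt{\log n}$. ∎
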